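\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Hoeffding-Type Theorem for $k$-out-of-$n$ Systems under Frailty Copulas, and Sharp Comparisons under Archimedean Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the order statistics of dependent lifetimes having arbitrary marginals with those of identically distributed lifetimes. Under a common Archimedean copula with completely monotone generator, we prove that at each time the difference between the survival functions of the $k$-th order statistics changes sign at most once in $k$, from negative to positive. With two such generators, this holds in every dimension if and only if the frailties are star ordered.

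For any $n$-dimensional Archimedean survival copula, we bound the distribution of the $k$-th order statistic by two explicit homogeneous systems, whose levels are the best ones not depending on the generator; for $k=n$ one more degree of monotonicity is required. Finally, in the scale model generated by the copula, we obtain star ordering and exact hazard rate criteria when the absolute $k$-th derivative of the generator is log-concave on the logarithmic scale. For completely monotone generators, this condition is necessary for star ordering in every dimension.
\end{abstract}

\section{Introduction}

A system of $n$ components that stops at the $k$-th component failure is called an $(n-k+1)$-out-of-$n$ system, and its lifetime is the order statistic $X_{k:n}$. When the components are heterogeneous and dependent, the distribution of $X_{k:n}$ is an alternating sum over subsets of components. It is therefore usual to compare the system with a homogeneous one, and to ask for which $k$ heterogeneity is an advantage. We refer to Shaked and Shanthikumar (2007) for the stochastic orders in which such comparisons are expressed.

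For independent components the answer is classical. Hoeffding (1956) showed that the tail probabilities of a sum of independent indicators cross those of the binomial law with the same mean only once; see also Anderson and Samuels (1967). Thus heterogeneity harms systems that tolerate few failures and helps systems that tolerate many. Ma (1997) reduced the comparison of all order statistics with a homogeneous sample to that of one extreme. For proportional hazard rates, Pledger and Proschan (1971) ordered all the order statistics by majorization, and Bon and P\u{a}lt\u{a}nea (2006) found the best homogeneous rate for each $k$, an elementary symmetric mean. Yu (2016) strengthened the latter result to the star and hazard rate orders.

Under Archimedean dependence, most results concern the extremes and their immediate neighbours, as in Li and Fang (2015), Fang et al.\ (2016), Mesfioui et al.\ (2017) and Amini-Seresht et al.\ (2024). Sufficient conditions for comparing general order statistics appear in Rezapour and Alamatsaz (2014). For identical marginals and general copulas, Torrado (2026) studies how the effect of dependence is shared among the values of $k$. Our starting point is Arab et al.\ (2026), who compare series and parallel systems under majorization and with two different generators. For intermediate systems, their theorem needs a common generator and coordinatewise ordered parameters. They also show that Schur-convexity and Schur-concavity can both fail for a 2-out-of-3 system with a Clayton copula. This leaves open what governs the intermediate systems.

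In this paper we show that Hoeffding's single crossing does. Let $\mathbf X$ have arbitrary marginals, let $\mathbf Y$ have identical marginals, and let both have the same Archimedean copula with completely monotone generator. Theorem~\ref{thm:main} states that the sign of
\[
\PP(X_{k:n}>x)-\PP(Y_{k:n}>x)
\]
is increasing in $k$. So at each time a critical index separates the systems that lose from heterogeneity from those that gain. For two completely monotone generators, the same is true in all dimensions exactly when the frailty of $\mathbf X$ is smaller than that of $\mathbf Y$ in the star order. The result does not follow from the independent case by conditioning on the frailty, because single crossing is not preserved by mixtures. Examples show that neither complete monotonicity nor the homogeneity of $\mathbf Y$ can simply be dropped.

Two further theorems locate the critical index. Theorem~\ref{thm:bounds} extends the bounds of Bon and P\u{a}lt\u{a}nea to every Archimedean survival copula for $k<n$, and to $(n+1)$-monotone generators for $k=n$. Theorem~\ref{thm:star} extends Yu's star ordering to an Archimedean scale model, under a log-concavity condition on the $k$-th derivative of the generator. For completely monotone generators this condition is also necessary, if the ordering is to hold for all $n$. Conditioning would give Theorem~\ref{thm:bounds} for frailty copulas, and the ordering in Theorem~\ref{thm:star} when the log-frailty has a log-concave density. Our proofs also cover negative dependence, where no frailty exists. The last section derives necessary and sufficient conditions for specific transformation models.

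\section{Notations and some preliminary results}

Throughout, $n\ge2$, and increasing and decreasing are meant in the weak sense. For $t\in[0,\infty)^n$ we write $|t|=\sum_it_i$ and $t_J=\sum_{j\in J}t_j$, and $t^{(\ell)}$ is the vector $t$ with its $\ell$-th coordinate deleted. The $k$-th elementary symmetric polynomial is $e_k$, with $e_0=1$ and $e_{-1}=0$, and $\one=(1,\dots,1)$. The distribution function and left continuous quantile function of $U$ are $F_U$ and $Q_U$.

\begin{definition}
We write $U\le_{st}W$ if $\Fbar_U\le\Fbar_W$, and $U\le_{hr}W$ if $\Fbar_W/\Fbar_U$ is increasing. For positive variables, possibly discrete or constant, we write $U\le_*W$ (the star order) if $Q_W/Q_U$ is increasing on $(0,1)$.
\end{definition}

Let $\LL$ be the class of positive random variables whose logarithm is constant or has a log-concave density. It is closed under reciprocals, independent products and weak limits in $(0,\infty)$ (Ibragimov, 1956).

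\begin{lemma}\label{lem:star}
\begin{enumerate}
\item If $U\le_*W$ and $a>0$, there is $w_0\in[0,\infty]$ such that $\PP(aU>w)-\PP(W>w)$ is nonnegative for $w<w_0$ and nonpositive for $w>w_0$.
\item If $U\le_*W$ and $R\in\LL$ is independent of both, then $RU\le_*RW$.
\item If $U\in\LL$ and $U\le_*W_i$ for $i=1,\dots,m$, then $U\le_*W$ for every mixture $W$ of the $W_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For assertion 1, there is $p_0$ with $aQ_U\ge Q_W$ on $(0,p_0)$ and $aQ_U\le Q_W$ on $(p_0,1)$. Take $w_0=aQ_U(p_0)$, or $w_0=0,\infty$ if $p_0=0,1$. Assertion 2 is the theorem of Lewis and Thompson (1981), applied to logarithms.

Assertion 3 is essentially Lemma~3.1 of Xu and Balakrishnan (2012); we need it for bounded supports too. It is trivial for constant $U$. Otherwise let $F$ be the distribution function of $\log U$, and put $I=F'\circ F^{-1}$, with $I(0)=I(1)=0$. Log-concavity of $F'$ makes $I$ concave. If $G$ is the distribution function of $\log W$, then $U\le_*W$ means that $G^{-1}-F^{-1}$ is increasing. Equivalently, $G$ is absolutely continuous and
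\begin{equation}\label{eq:profile}
G'\le I(G)\quad\text{almost everywhere.}
\end{equation}
By Jensen's inequality, \eqref{eq:profile} passes to mixtures.
\end{proof}

\subsection{Archimedean copulas and order statistics}

A generator is a continuous decreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. Let $\phi$ be its generalised inverse and put $f_k=(-1)^k\psi^{(k)}$. The generator is $d$-monotone if $f_0,\dots,f_{d-2}$ exist and are nonnegative on $(0,\infty)$, and $f_{d-2}$ is decreasing and convex. Then $f_{d-1}$, defined through a right derivative, is nonnegative and decreasing.

By McNeil and Ne\v{s}lehov\'a (2009), $C_\psi(u)=\psi(\sum_i\phi(u_i))$ is an $n$-dimensional copula exactly when $\psi$ is $n$-monotone, which we always assume. In that case
\begin{equation}\label{eq:Z}
\PP(Z_1>t_1,\dots,Z_n>t_n)=\psi(|t|),\qquad Z_i=\frac{RE_i}{E_1+\dots+E_n},
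\end{equation}
where the $E_i$ are independent standard exponentials and $R>0$ is independent of them. The generator is valid in all dimensions exactly when it is completely monotone. Then $\psi(s)=\EE e^{-sV}$ for a positive variable $V$, the \emph{frailty}, and we may take $Z_i=E_i/V$.

Independence corresponds to constant $V$. The Gumbel generator $\exp(-s^{1/\gamma})$, $\gamma>1$, has a positive stable frailty. The Clayton generator $(1+\gamma s)_+^{-1/\gamma}$ has a gamma frailty of shape $1/\gamma$ if $\gamma>0$; if $\gamma<0$, it is $d$-monotone when $\gamma\ge-1/(d-1)$.

For $t\in[0,\infty]^n$ define the continuous functions
\[
H_k(t)=\PP(Z_i\le t_i\text{ for at least $k$ indices }i),\qquad h_k(c)=H_k(c\one).
\]
If $\mathbf X$ has marginals $F_1,\dots,F_n$, then
\begin{align}
\PP(X_{k:n}\le x)&=H_k\bigl(\phi(\Fbar_1(x)),\dots,\phi(\Fbar_n(x))\bigr)&&\text{if $C_\psi$ is its survival copula},\label{eq:surv}\\
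\PP(X_{n-k+1:n}>x)&=H_k\bigl(\phi(F_1(x)),\dots,\phi(F_n(x))\bigr)&&\text{if $C_\psi$ is its copula}.\label{eq:cop}
\end{align}
The next lemma is a form of the finite difference identity in Section~3.3 of Arab et al.\ (2026). They use its sign, while we shall compare its values at different coordinates.

\begin{lemma}\label{lem:der}
Let $1\le k\le n$ and let $\psi$ be $d$-monotone with $d\ge\max\{n,k+1,3\}$. Then $H_k$ is continuously differentiable on $(0,\infty)^n$, and
\begin{equation}\label{eq:der}
\partial_\ell H_k(t)=\sum_{|J|=k-1,\ \ell\notin J}w_J(t),\qquad
w_J(t)=\int_{\prod_{j\in J}[0,t_j]}f_k\Bigl(|t|-\sum_{j\in J}u_j\Bigr)du\ge0,
\end{equation}
where $w_\varnothing(t)=f_1(|t|)$. If $\psi$ has frailty $V$ and $y_i(v)=e^{vt_i}-1$, then
\begin{equation}\label{eq:derV}
\partial_\ell H_k(t)=\EE\Bigl[Ve^{-V|t|}\,e_{k-1}\bigl(y^{(\ell)}(V)\bigr)\Bigr]>0.
\end{equation}
\end{lemma}
\begin{proof}
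By inclusion-exclusion, $H_k$ is a linear combination of the functions $\psi(t_I)$, so it is continuously differentiable. Increasing $t_\ell$ by $\varepsilon$ adds the probability that $t_\ell<Z_\ell\le t_\ell+\varepsilon$ and that the set $J=\{j\ne\ell:Z_j\le t_j\}$ has $k-1$ elements. For a given $J$, this probability is
\[
\sum_{L\subseteq J}(-1)^{|J|-|L|}\bigl[\psi(|t|-t_L)-\psi(|t|+\varepsilon-t_L)\bigr].
\]
Dividing by $\varepsilon\downarrow0$ gives the iterated forward difference of $u\mapsto f_1(|t|-u)$ at $0$, with increments $t_j$, $j\in J$. This equals $w_J(t)$, because $f_{k-1}$ is locally absolutely continuous. Inserting $f_k(s)=\EE[V^ke^{-sV}]$ gives \eqref{eq:derV}.
\end{proof}

\subsection{Weighted sampling and levelling}

We shall use the following theorem of Efron (1965). If independent variables have log-concave densities, or log-concave mass functions on the integers, then their joint conditional law given their sum is stochastically increasing in the sum.

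\begin{lemma}\label{lem:samp}
Let $y\in(0,\infty)^n$ and $0\le m\le n-1$. Let $J_\ell$ be a random $m$-element subset of $\{1,\dots,n\}\setminus\{\ell\}$, with $\PP(J_\ell=J)=\prod_{a\in J}y_a/e_m(y^{(\ell)})$. If $y_i\le y_j$, then $J_i$ and $J_j$ can be coupled so that $J_i$ either equals $J_j$ or arises from $J_j$ by replacing one element with $j$.
\end{lemma}
\begin{proof}
The cases $i=j$, $m=0$ and $m=n-1$ are immediate. Otherwise let $S_r$ be an $r$-element sample of the same kind from the indices other than $i$ and $j$. It is the success set of independent trials with odds $y_a$, conditioned on $r$ successes. By Efron's theorem and Strassen's coupling theorem, we may assume that $S_{m-1}\subset S_m$.

Let $\sigma_r$ be the $r$-th elementary symmetric polynomial of these $n-2$ weights, and put $q_a=y_a\sigma_{m-1}/(\sigma_m+y_a\sigma_{m-1})$, so that $q_i\le q_j$. Independently of $(S_{m-1},S_m)$, set
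\[
(J_i,J_j)=\begin{cases}
(S_{m-1}\cup\{j\},\,S_{m-1}\cup\{i\})&\text{with probability }q_i,\\
(S_{m-1}\cup\{j\},\,S_m)&\text{with probability }q_j-q_i,\\
(S_m,\,S_m)&\text{with probability }1-q_j.
\end{cases}
\]
This pair has the required marginals and the required form.
\end{proof}

\begin{definition}
For $s,t\in(0,\infty)^n$, we call $s$ a \emph{levelling} of $t$ if $s_i\ge\min\{t_i,\max_js_j\}$ for all $i$.
\end{definition}

A constant vector is a levelling of every $t$. The following lemma will take the place of the Schur criterion. The idea of comparing partial derivatives at extreme coordinates comes from Bon and P\u{a}lt\u{a}nea (2006).

\begin{lemma}\label{lem:level}
Let $\Phi,\Psi$ be continuously differentiable on $(0,\infty)^n$, with $\partial_\ell\Phi>0$ and $\partial_\ell\Psi\ge0$ for all $\ell$. Assume that
\begin{equation}\label{eq:ratio}
\frac{\partial_i\Psi(u)}{\partial_i\Phi(u)}\ge\frac{\partial_j\Psi(u)}{\partial_j\Phi(u)}\qquad\text{for all $i$, whenever }u_j=\max_\ell u_\ell.
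\end{equation}
If $s$ is a levelling of $t$ and $\Phi(t)\le\Phi(s)$, then $\Psi(t)\le\Psi(s)$.
\end{lemma}
\begin{proof}
Put $b_0=\max_is_i$ and $b_1=\max_it_i$. If $b_1\le b_0$, then $t\le s$ coordinatewise and we are done. Let $b_1>b_0$. Since $\Phi(t)\le\Phi(s)$, some $s_i$ exceeds $t_i$. For $\theta\in[0,1]$ and $b\in[b_0,b_1]$ define
\[
u_i(\theta,b)=\min\{t_i,b\}+\theta(s_i-t_i)_+ .
\]
Then $u(0,b_1)=t$, $u(1,b_0)=s$, and $\Phi(u(0,b))\le\Phi(t)\le\Phi(u(1,b))$. Hence there is a unique $\theta(b)\in[0,1]$ with $\Phi(u(\theta(b),b))=\Phi(t)$. The function $\theta$ is continuous and decreasing. By the implicit function theorem, it is continuously differentiable except at the values $t_1,\dots,t_n$.

At any other $b$, the coordinates in $B=\{j:t_j>b\}$ equal $b$ and are maximal. By \eqref{eq:ratio} they share a ratio $\rho$, and $\partial_i\Psi\ge\rho\,\partial_i\Phi$ for all $i$. As $\theta'\le0$, along the curve we have
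\[
\frac{d\Psi}{db}=\sum_{j\in B}\partial_j\Psi+\theta'(b)\sum_i(s_i-t_i)_+\partial_i\Psi\le\rho\,\frac{d\Phi}{db}=0.
\]
Therefore $\Psi(t)\le\Psi(u(\theta(b_0),b_0))\le\Psi(s)$.
\end{proof}

\section{Stochastic comparisons for $k$-out-of-$n$ systems}

\subsection{The critical index}

For a completely monotone generator, $h_k$ is a continuous strictly increasing map of $(0,\infty)$ onto $(0,1)$. So each $t\in(0,\infty)^n$ has a unique equivalent homogeneous level $M_k(t)$, defined by
\[
h_k(M_k(t))=H_k(t).
\]
On the scale of the generator, this is the mean function of Navarro and Spizzichino (2010). The main step is to show that these means are ordered.

\begin{proposition}\label{prop:chain}
Let $\psi$ be completely monotone, let $s$ be a levelling of $t$, and let $1\le k<n$. If $H_k(t)\le H_k(s)$, then $H_{k+1}(t)\le H_{k+1}(s)$. In particular,
\begin{equation}\label{eq:chain}
\frac{|t|}{n}=M_1(t)\ge M_2(t)\ge\dots\ge M_n(t).
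\end{equation}
\end{proposition}
\begin{proof}
We verify \eqref{eq:ratio} for $\Phi=H_k$ and $\Psi=H_{k+1}$, at an arbitrary point $t$ with maximal coordinate $t_j$. By \eqref{eq:derV},
\[
\frac{\partial_\ell H_{k+1}(t)}{\partial_\ell H_k(t)}=\int r_\ell\,d\mu_\ell,\qquad r_\ell(v)=\frac{e_k(y^{(\ell)}(v))}{e_{k-1}(y^{(\ell)}(v))},
\]
where $\mu_\ell$ is the probability measure proportional to $ve^{-v|t|}e_{k-1}(y^{(\ell)}(v))\,\PP(V\in dv)$.

We first compare the integrands. As a function of one variable $z$, the quotient $e_k/e_{k-1}$ has the form $(\sigma_k+z\sigma_{k-1})/(\sigma_{k-1}+z\sigma_{k-2})$, where the $\sigma_r$ are the elementary symmetric polynomials of the other variables. It is increasing in $z$, by Newton's inequality $\sigma_{k-1}^2\ge\sigma_k\sigma_{k-2}$. Hence $r_j$ is increasing in $v$. Also $r_i\ge r_j$, because $y^{(i)}$ arises from $y^{(j)}$ by replacing $y_i$ with $y_j\ge y_i$.

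Next we compare the measures. Take $J_\ell$ as in Lemma~\ref{lem:samp}, with weights $y(v)$ and $m=k-1$. Then
\[
\frac{d}{dv}\log e_{k-1}(y^{(\ell)}(v))=\EE\sum_{a\in J_\ell}\frac{t_a}{1-e^{-vt_a}}.
\]
The function $z\mapsto z/(1-e^{-vz})$ is increasing and $t_j$ is maximal. So replacing an element by $j$ cannot decrease the sum, and by Lemma~\ref{lem:samp} this derivative is at least as large for $\ell=i$ as for $\ell=j$. Thus $d\mu_i/d\mu_j$ is increasing, and $\mu_i$ is stochastically larger than $\mu_j$. It follows that
\[
\int r_i\,d\mu_i\ge\int r_j\,d\mu_i\ge\int r_j\,d\mu_j,
\]
and Lemma~\ref{lem:level} applies. Taking $s=M_k(t)\one$ gives $M_{k+1}(t)\le M_k(t)$. Finally, $H_1(t)=1-\psi(|t|)$ gives $M_1(t)=|t|/n$.
\end{proof}

Under independence, $H_k(t)\sim e_k(t)$ as $t\to0$, so \eqref{eq:chain} contains Maclaurin's inequalities as a limiting case.

To change the generator between two homogeneous systems, we use the standard variation diminishing argument for binomial mixtures; compare Shaked (1980) and Palaisti (2026). Superscripts indicate the generator.

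\begin{lemma}\label{lem:two}
Let $\psi_1,\psi_2$ have frailties $V_1\le_*V_2$, and let $c_1,c_2>0$ and $k<n$. If $h^1_k(c_1)\le h^2_k(c_2)$, then $h^1_{k+1}(c_1)\le h^2_{k+1}(c_2)$.
\end{lemma}
\begin{proof}
Let $g_k$ be the density of $E_{k:n}$. Since $h_k(c)=\PP(E_{k:n}\le cV)$,
\[
\Delta_k:=h^1_k(c_1)-h^2_k(c_2)=\int_0^\infty g_k(v)\delta(v)\,dv,\qquad\delta(v)=\PP(c_1V_1>v)-\PP(c_2V_2>v).
\]
By Lemma~\ref{lem:star}, $\delta$ is nonnegative before some $v_0$ and nonpositive after it. The ratio $\rho(v)=g_{k+1}(v)/g_k(v)=\frac{n-k}{k}(e^v-1)$ is increasing. If $0<v_0<\infty$, this gives $\Delta_{k+1}\le\rho(v_0)\Delta_k\le0$. If $v_0=0$, then $\delta\le0$. If $v_0=\infty$, then $\Delta_k\le0$ forces $\delta=0$ almost everywhere.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\psi_1,\psi_2$ be completely monotone generators with frailties $V_1,V_2$. The following are equivalent.
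\begin{enumerate}
\item $V_1\le_*V_2$.
\item For every $n$, every $\mathbf X$ with survival copula $C_{\psi_1}$ and arbitrary marginals, every $\mathbf Y$ with survival copula $C_{\psi_2}$ and identical marginals, and every $x\in\mathbb R$, the differences $D_k(x)=\PP(X_{k:n}>x)-\PP(Y_{k:n}>x)$ satisfy
\begin{equation}\label{eq:main}
\sgn D_1(x)\le\sgn D_2(x)\le\dots\le\sgn D_n(x).
\end{equation}
\item Assertion 2 holds with copulas in place of survival copulas.
\end{enumerate}
In particular, \eqref{eq:main} holds whenever $\psi_1=\psi_2$ is completely monotone.
\end{theorem}
\begin{proof}
Assume assertion 1. Let $t\in(0,\infty)^n$, $c\in(0,\infty)$ and $j<k$, and suppose that $H^1_j(t)\le h^2_j(c)$. Put $c'=M^1_j(t)$, so that $h^1_j(c')\le h^2_j(c)$. Proposition~\ref{prop:chain} and Lemma~\ref{lem:two} give
\[
H^1_k(t)\le h^1_k(c')\le h^2_k(c).
\]
By continuity, there is therefore no $t\in[0,\infty]^n$ and $c\in(0,\infty)$ with both $H^1_j(t)<h^2_j(c)$ and $H^1_k(t)>h^2_k(c)$. This remains true if one of the two inequalities is replaced by an equality, since a small change of $c$ would make both strict. Hence $\sgn(h^2_k(c)-H^1_k(t))$ is increasing in $k$.

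Let $G$ be the marginal of $\mathbf Y$, and suppose that $0<G(x)<1$. For survival copulas, \eqref{eq:surv} gives $D_k=h^2_k(c)-H^1_k(t)$ for suitable $t$ and $c$. For copulas, \eqref{eq:cop} gives $D_k=H^1_{n-k+1}(t)-h^2_{n-k+1}(c)$. In both cases \eqref{eq:main} follows. If $G(x)\in\{0,1\}$, then $\PP(Y_{k:n}>x)$ does not depend on $k$, so $D_k$ itself is increasing.

Now suppose that assertion 1 fails. Then there are $p<p'$ and $c>0$ with
\[
cQ_{V_1}(p)<Q_{V_2}(p)\le Q_{V_2}(p')<cQ_{V_1}(p').
\]
Choose $v$ strictly between the first two numbers and $v'$ strictly between the last two, avoiding the atoms of $cV_1$ and $V_2$. Then $v<v'$, and
\[
\PP(cV_1>v)\le1-p<\PP(V_2>v),\qquad\PP(V_2>v')\le1-p'<\PP(cV_1>v').
\]
Put $j=\lceil n(1-e^{-v})\rceil$ and $k=\lceil n(1-e^{-v'})\rceil$. As $n\to\infty$, we have $E_{j:n}\to v$ and $E_{k:n}\to v'$ in probability. So for large $n$ we get $j<k$, $h^1_j(c)<h^2_j(1)$ and $h^1_k(c)>h^2_k(1)$. By \eqref{eq:surv} and \eqref{eq:cop}, assertions 2 and 3 both fail.
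\end{proof}

\begin{corollary}\label{cor:main}
Let $V_1\le_*V_2$, and let $\mathbf X,\mathbf Y$ be as in assertion 2 or 3 of Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $X_{j:n}\ge_{st}Y_{j:n}$, then $X_{k:n}\ge_{st}Y_{k:n}$ for all $k\ge j$. If $X_{j:n}\le_{st}Y_{j:n}$, then $X_{k:n}\le_{st}Y_{k:n}$ for all $k\le j$.
\item Let $N_X,N_Y$ be the numbers of components failed by time $x$. If $\EE N_X=\EE N_Y$, then $\EE g(N_X)\le\EE g(N_Y)$ for every convex $g$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assertion 1 is immediate from \eqref{eq:main}. For assertion 2, note that $D_k=\PP(N_Y\ge k)-\PP(N_X\ge k)$. Hence $\sum_kD_k=0$ and
\[
\EE g(N_Y)-\EE g(N_X)=\sum_{k=1}^n\bigl(g(k)-g(k-1)\bigr)D_k.
\]
The increments of $g$ increase and $D_k$ passes from negative to positive values, so the sum is nonnegative.
\end{proof}

Assertion 1 extends the result of Ma (1997), and assertion 2 extends Hoeffding's convex inequality. For instance, with survival copulas, all the orderings $X_{k:n}\ge_{st}Y_{k:n}$ hold if and only if $\psi_1(\sum_i\phi_1(\Fbar_i))\ge\psi_2(n\phi_2(\overline G))$.

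\begin{remark}
With a common completely monotone survival copula, Proposition~\ref{prop:chain} allows some heterogeneity in $\mathbf Y$. Suppose that at time $x$ all component reliabilities lie in $(0,1)$, and that each $Y_i$ more reliable than $X_i$ is a least reliable component of $\mathbf Y$. Then $D_k(x)\ge0$ still implies $D_{k+1}(x)\ge0$.
\end{remark}

\begin{example}
The condition $V_1\le_*V_2$ holds for every $V_2$ when $\psi_1$ is the independence generator. It holds for Clayton generators with $0<\gamma_1\le\gamma_2$, because gamma laws decrease in the star order as their shape increases (van Zwet, 1964).

It fails for the Ali--Mikhail--Haq generators $(1-\gamma)/(e^s-\gamma)$ with $0<\gamma_1<\gamma_2<1$. Their frailties are geometric on $\{1,2,\dots\}$, and at $p=1-\gamma_1$ the function $Q_{V_1}$ doubles, while $Q_{V_2}$ grows by a factor of at most $3/2$. Since $\phi_2\circ\psi_1$ is super-additive here (Arab et al., 2026), the condition used for series and parallel systems does not suffice for \eqref{eq:main}.
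\end{example}

\begin{example}
Complete monotonicity cannot be weakened to $d$-monotonicity for any finite $d$, even when $\psi_1=\psi_2$. Let $n\ge3$ and $\psi(s)=(1-s)_+^p$ with $p\ge n-1$. Take
\[
t=(\tfrac12-\varepsilon,\ \tfrac12-\varepsilon,\ \tfrac12+3\varepsilon,\ \tfrac12,\dots,\tfrac12).
\]
Two of the $Z_i$ never exceed $1/2$ together, whereas $\psi(t_1+t_2)>0$. So $H_{n-1}(t)<1=h_{n-1}(1/2)$. Yet for small $\varepsilon>0$,
\[
H_n(t)\ge1-\sum_i\psi(t_i)>1-n\psi(1/2)=h_n(1/2).
\]

Nor can $\mathbf Y$ be arbitrary. Give both vectors the reliabilities $(\frac34,\frac34,\frac14,\frac14)$ at time $x$. Let $\mathbf X$ be independent and let $\mathbf Y$ have a Clayton survival copula with $\gamma\to\infty$. The probabilities $\PP(X_{k:4}>x)$ are $(9,69,187,247)/256$, and those of $\mathbf Y$ tend to $(64,64,192,192)/256$. The signs of $D_k$ are eventually $-,+,-,+$.
\end{example}

\subsection{Sharp bounds by homogeneous systems}

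Let $a_k(t)$ be the average of the $n-k+1$ smallest coordinates of $t$, and let
\[
m_k(t)=\Bigl(e_k(t)\Big/\tbinom nk\Bigr)^{1/k}.
\]
These are the thresholds known for independent exponentials (Bon and P\u{a}lt\u{a}nea, 2006; P\u{a}lt\u{a}nea, 2011). They remain valid under Archimedean dependence, with or without a frailty.

\begin{theorem}\label{thm:bounds}
Let $1\le k\le n$. Assume that $\psi$ is $n$-monotone, and $(n+1)$-monotone if $k=n$. Then
\begin{equation}\label{eq:bounds}
h_k(a_k(t))\le H_k(t)\le h_k(m_k(t)),\qquad t\in[0,\infty)^n.
\end{equation}
For no $t\in(0,\infty)^n$ can $a_k(t)$ be increased, or $m_k(t)$ decreased, in such a way that \eqref{eq:bounds} still holds for all these generators.
\end{theorem}
\begin{proof}
For $k=1$ all three terms equal $1-\psi(|t|)$. Let $k\ge2$, so that Lemma~\ref{lem:der} applies and $f_k$ is decreasing. By continuity we may assume $t\in(0,\infty)^n$.

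For the lower bound, put $a=a_k(t)$ and $u(\theta)=(1-\theta)a\one+\theta t$. By \eqref{eq:der},
\[
\frac{d}{d\theta}H_k(u(\theta))=\sum_{|J|=k-1}w_J(u(\theta))\sum_{\ell\notin J}(t_\ell-a).
\]
Each inner sum has $n-k+1$ terms, so it is nonnegative by the definition of $a$.

For the upper bound, take $J_\ell$ as in Lemma~\ref{lem:samp}, with weights $t$ and $m=k-1$. Let $U_1,\dots,U_n$ be uniform on $(0,1)$, independent of each other and of $J_\ell$. As $\partial_\ell e_k(t)=e_{k-1}(t^{(\ell)})$, formula \eqref{eq:der} gives
\[
\frac{\partial_\ell H_k(t)}{\partial_\ell e_k(t)}=\EE f_k\Bigl(|t|-\sum_{b\in J_\ell}t_bU_b\Bigr).
\]
If $t_j$ is maximal, replacing an element of the sample by $j$ makes the inner sum stochastically larger. Since $f_k$ is decreasing, Lemma~\ref{lem:samp} yields \eqref{eq:ratio} for $\Phi=e_k$ and $\Psi=H_k$. Apply Lemma~\ref{lem:level} with $s=m_k(t)\one$.

For sharpness, take $\psi(s)=e^{-vs}$. As $v\to0$, we have $H_k(t)\sim v^ke_k(t)$. As $v\to\infty$, we have $v^{-1}\log(1-H_k(t))\to-(n-k+1)a_k(t)$. Comparing with the same limits for $c\one$ proves the claim.
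\end{proof}

The extra assumption for $k=n$ is needed. For $\psi(s)=(1-s)_+^{n-1}$, the vector $\mathbf Z$ is uniform on the unit simplex. Hence $H_n(t)>0=h_n(m_n(t))$ for any positive $t$ with $nm_n(t)\le1<|t|$.

\subsection{Star and hazard rate ordering}

For $\lambda\in(0,\infty)^n$, let $Z_{k:n}(\lambda)$ be the $k$-th order statistic of $Z_1/\lambda_1,\dots,Z_n/\lambda_n$. Its distribution function is $x\mapsto H_k(x\lambda)$. We first separate the generator from the parameters.

The variables $E_i/\lambda_i$ occur in a random order $i_1,i_2,\dots$, each index being chosen among the remaining ones with probability proportional to $\lambda_i$. Put $\Lambda_j=|\lambda|-\lambda_{i_1}-\dots-\lambda_{i_{j-1}}$. By lack of memory, the successive spacings are $\xi_j/\Lambda_j$, where the $\xi_j$ are independent standard exponentials, independent of the order, and $\sum_j\xi_j=\sum_iE_i$. So \eqref{eq:Z} gives
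\begin{equation}\label{eq:factor}
Z_{k:n}(\lambda)=R_kW_k(\lambda),\qquad R_k=R\,\frac{\xi_1+\dots+\xi_k}{\xi_1+\dots+\xi_n},\qquad W_k(\lambda)=\sum_{j=1}^k\frac{S_j}{\Lambda_j},
\end{equation}
with $S_j=\xi_j/(\xi_1+\dots+\xi_k)$. The vector $S$ is uniform on the simplex, and $R_k$, $S$ and the order are independent. The law of $W_k(\lambda)$ does not involve $\psi$. The variable $R_k$ is distributed as $Z_1+\dots+Z_k$. It has density $s^{k-1}f_k(s)/(k-1)!$ when $f_{k-1}$ is locally absolutely continuous, which is automatic for $k<n$.

\begin{lemma}\label{lem:spline}
If $0<c_1<\dots<c_m$ and $(S_1,\dots,S_m)$ is uniform on the simplex, then $\sum_jc_jS_j\in\LL$.
\end{lemma}
\begin{proof}
The case $m=1$ is trivial. For $m\ge2$, write the sum as $c_1+A$, with $A=B\sum_{j\ge2}(c_j-c_1)S'_j$. Here $B=1-S_1$ has the Beta$(m-1,1)$ law, and $S'$ is an independent uniform point of the smaller simplex. Since $B\in\LL$, induction gives $A\in\LL$. The density $p$ of $A$ is also log-concave, as $A$ is a linear image of the uniform law on a convex set. Thus both $zp'(z)/p(z)$ and $p'(z)/p(z)$ decrease, with right derivatives where necessary. So does $(z+c_1)p'(z)/p(z)$, which means that $c_1+A\in\LL$.
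\end{proof}

The next proposition shows that Yu's ordering already holds on the simplex. We follow the scheme of Yu (2016), which is induction through the first failure with an intermediate comparison variable. His results on gamma convolutions do not apply here, and Steps 2 and 3 below replace them.

\begin{proposition}\label{prop:simplex}
For $1\le k\le n$ and $\lambda\in(0,\infty)^n$, we have $W_k(\one)\le_*W_k(\lambda)$.
\end{proposition}
\begin{proof}
We use induction on $k$, for all $n\ge k$ at once. For $k=1$ both variables are constant. Let $k\ge2$, normalise $|\lambda|=n$, and put $\theta=1/n$. Conditioning on $i_1$ gives
\[
W:=W_k(\lambda)=\theta+B(W'-\theta).
\]
Here $W'>\theta$ is the mixture of the $W_{k-1}(\lambda^{(i)})$ with weights $\lambda_i/n$, and $B$ is an independent Beta$(k-1,1)$ variable. Let $U'$ be the variable $W'$ for $\lambda=\one$. By induction and Lemmas~\ref{lem:spline} and~\ref{lem:star}, $U'\le_*W'$. For $a\ge1$ set
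\[
U_a=\theta+B(aU'-\theta),
\]
so that $U_1$ has the law of $W_k(\one)$.

\emph{Step 1: crossings of $W$ and $U_a$.} Put $A=(W'-\theta)^{1-k}$ and $A_a=(aU'-\theta)^{1-k}$. For $z>0$ we have $F_W(\theta+z)=\EE\min\{1,z^{k-1}A\}$, and similarly for $U_a$. Therefore
\[
F_W(\theta+z)-F_{U_a}(\theta+z)=z^{k-1}K_a(z^{1-k}),\qquad K_a(r)=\int_0^r\bigl[\PP(A>y)-\PP(A_a>y)\bigr]dy.
\]
By assertion 1 of Lemma~\ref{lem:star}, the integrand is first nonpositive and then nonnegative, almost everywhere. So $K_a$ starts at $0$, decreases and then increases. In particular, for $w_0>\theta$,
\begin{equation}\label{eq:cross}
F_W(w_0)=F_{U_a}(w_0)\quad\Longrightarrow\quad F_W\le F_{U_a}\text{ on }[w_0,\infty).
\end{equation}

\emph{Step 2: $F_W\le F_{U_1}$.} For a uniform point of the simplex and positive $c_j$, the Dirichlet integral gives $\EE(\sum_{j=1}^mc_jS_j)^{-m}=1/(c_1\cdots c_m)$. We apply this given the order, with the coefficients $1/\Lambda_j-1/n$, $j=2,\dots,k$. Since $(i_1,\dots,i_{k-1})$ has probability $\prod_{j<k}\lambda_{i_j}/\Lambda_j$, we get
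\[
\EE A=\EE\prod_{j=2}^k\frac{n\Lambda_j}{n-\Lambda_j}
=n^{k-2}\sum_{(i_1,\dots,i_{k-1})}\Lambda_k\prod_{j=1}^{k-1}\frac{\lambda_{i_j}}{\lambda_{i_1}+\dots+\lambda_{i_j}}.
\]
Over the orderings of a fixed set $J$, the last products sum to $1$, since they are the probabilities of drawing its elements in the reverse order. Hence
\[
\EE A=n^{k-2}\sum_{|J|=k-1}(n-\lambda_J)=n^{k-1}\binom{n-1}{k-1}.
\]
This does not depend on $\lambda$, so $K_1(\infty)=\EE A-\EE A_1=0$. By the shape of $K_1$, we get $K_1\le0$.

\emph{Step 3: $U_1\le_*U_a$.} For $0<\eta\le\theta$, let $T_\eta=\eta+B(U'-\eta)$, so that $U_a/a=T_{\theta/a}$. Let $q_\eta$ be its quantile function. Inside the support,
\[
F_{T_\eta}(w)=\EE\min\Bigl\{1,\Bigl(\frac{w-\eta}{U'-\eta}\Bigr)^{k-1}\Bigr\}
\]
is continuously differentiable in $(\eta,w)$, with positive density. Implicit differentiation gives
\[
\frac{\partial}{\partial\eta}\log q_\eta(p)=\frac{1-\EE[B\mid T_\eta=q_\eta(p)]}{q_\eta(p)}.
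\]
Now $\log(T_\eta-\eta)=\log B+\log(U'-\eta)$, where $B\in\LL$ and, by Lemma~\ref{lem:spline}, $U'-\eta\in\LL$. By Efron's theorem, $\EE[B\mid T_\eta=w]$ increases in $w$; this is trivial when $U'$ is constant. So the displayed derivative decreases in $p$. For $p<p'$, the ratio $q_\eta(p')/q_\eta(p)$ therefore decreases in $\eta$, which proves the claim.

\emph{Step 4: conclusion.} Fix $p<p'$ and put $w_0=Q_W(p)>\theta$, so that $F_W(w_0)=p$. The function $a\mapsto F_{U_a}(w_0)$ is continuous, is at least $p$ at $a=1$ by Step 2, and tends to $0$. Choose $a\ge1$ at which it equals $p$. The support of $U_a$ is an interval, so $Q_{U_a}(p)=w_0$. By \eqref{eq:cross} and Step 3,
\[
\frac{Q_W(p')}{Q_W(p)}\ge\frac{Q_{U_a}(p')}{Q_{U_a}(p)}\ge\frac{Q_{U_1}(p')}{Q_{U_1}(p)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:star}
Fix $k\ge2$.
\begin{enumerate}
\item Let $n\ge k$, and let $\psi$ be $n$-monotone with $f_{k-1}$ locally absolutely continuous. If $y\mapsto f_k(e^y)$ is log-concave, then
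\begin{equation}\label{eq:starZ}
Z_{k:n}(\one)\le_*Z_{k:n}(\lambda)\qquad\text{for all }\lambda\in(0,\infty)^n.
\end{equation}
\item If $\psi$ is completely monotone and \eqref{eq:starZ} holds for all $n\ge k$, then $y\mapsto f_k(e^y)$ is log-concave.
\end{enumerate}
\end{theorem}
\begin{proof}
In assertion 1 we have $R_k\in\LL$. So \eqref{eq:starZ} follows from \eqref{eq:factor}, Proposition~\ref{prop:simplex} and assertion 2 of Lemma~\ref{lem:star}.

For assertion 2, note that \eqref{eq:starZ} says that $M_k(x\lambda)/x$ decreases in $x$. Take $\lambda=(1+\varepsilon,1-\varepsilon,1,\dots,1)$ and write $y=e^{xV}-1$. By \eqref{eq:derV},
\begin{align*}
\frac{d}{d\varepsilon}H_k(x\lambda)&=-2x\binom{n-2}{k-2}\EE\bigl[Ve^{-(n-1)xV}y^{k-2}\sinh(\varepsilon xV)\bigr],\\
h_k'(x)&=n\binom{n-1}{k-1}\EE\bigl[Ve^{-nxV}y^{k-1}\bigr].
\end{align*}
With $\kappa(z)=z/(1-e^{-z})$, it follows that for each $x>0$,
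\[
\frac{M_k(x\lambda)}{x}=1-\frac{k-1}{n(n-1)}\rho_n(x)\varepsilon^2+o(\varepsilon^2),\qquad
\rho_n(x)=\frac{\EE[\kappa(xV)Ve^{-nxV}y^{k-1}]}{\EE[Ve^{-nxV}y^{k-1}]}.
\]
Hence $\rho_n$ is increasing. Put $x=u/n$ and let $n\to\infty$. Then $ny\to uV$ and $n(\kappa(xV)-1)\to uV/2$. Moreover $ny\le uVe^{uV/n}$ and $0\le n(\kappa(xV)-1)\le uV$. Dominated convergence gives
\[
n\bigl(\rho_n(u/n)-1\bigr)\longrightarrow\frac{uf_{k+1}(u)}{2f_k(u)}.
\]
The limit is increasing in $u$, which is the asserted log-concavity.
\end{proof}

\begin{example}
Assertion 1 applies to every $n$-dimensional Clayton copula with $\gamma\ge-1/k$, since $f_k(s)$ is proportional to $(1+\gamma s)^{-1/\gamma-k}$ where $1+\gamma s>0$, and vanishes elsewhere.

For a completely monotone generator, $R_k$ is distributed as $(E_1+\dots+E_k)/V$, and $R_k/k\to1/V$ in law. So \eqref{eq:starZ} holds for all $k$ and $n$ if and only if $V\in\LL$. Simon (2011) proved that a positive stable law of index in $(0,1)$ belongs to $\LL$ exactly when the index is at most $1/2$. Hence the Gumbel copula satisfies \eqref{eq:starZ} for all $k$ and $n$ exactly when $\gamma=1$ or $\gamma\ge2$.
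\end{example}

\begin{corollary}\label{cor:hr}
Assume the conditions of assertion 1 of Theorem~\ref{thm:star}, including the log-concavity. Suppose that $H_k(x\lambda)\sim A(\lambda)x^\delta$ and $h_k(x)\sim A(\one)x^\delta$ as $x\downarrow0$, for positive constants $A(\lambda)$, $A(\one)$ and $\delta$. Then, for $c>0$,
\[
Z_{k:n}(\lambda)\ge_{hr}Z_{k:n}(c\one)\iff Z_{k:n}(\lambda)\ge_{st}Z_{k:n}(c\one)\iff c^\delta A(\one)\ge A(\lambda).
\]
\end{corollary}
\begin{proof}
The ratio of the two quantile functions is increasing, with limit $c(A(\one)/A(\lambda))^{1/\delta}$ at $0$. This gives the second equivalence. The hazard rate order always implies the usual one.

Conversely, let $F$ and $G$ be the distribution functions of $\log Z_{k:n}(c\one)$ and $\log Z_{k:n}(\lambda)$, and assume $G\le F$. By \eqref{eq:factor} and Lemma~\ref{lem:spline}, $Z_{k:n}(c\one)\in\LL$, so \eqref{eq:profile} holds. Concavity makes $I(p)/(1-p)$ increasing. Thus, almost everywhere on $\{F<1\}$,
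\[
\frac{G'}{1-G}\le\frac{I(G)}{1-G}\le\frac{I(F)}{1-F}=\frac{F'}{1-F}.
\]
This is the hazard rate order for the logarithms, and hence for the variables themselves.
\end{proof}

\section{Stochastic comparisons for specific transformation models}

We now turn to the three models considered by Arab et al.\ (2026). Let $F$ be a continuous baseline distribution, let $X_i\sim T(\alpha_i,F)$ and $Y_i\sim T(\beta,F)$ with positive parameters, and let both vectors have generator $\psi$. For completely monotone $\psi$, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} apply with no condition on $T$. For particular copulas we can also determine exactly which $\beta$ give stochastic dominance at a given $k$.

\begin{lemma}\label{lem:model}
Let $C_\psi$ be the common survival copula, with $\psi$ $(n+1)$-monotone and $0<f_k(0+)<\infty$. Assume that $1-T(\alpha,F)(x)=\psi(g(\alpha L(x)))$, where $L:\mathbb R\to[0,\infty]$ is increasing and takes every value in $(0,\infty)$. Assume also that $g$ is increasing and differentiable, that $g(y)\sim y$ as $y\downarrow0$, and that $yg'(y)/g(y)$ is decreasing and at most $1$. Then $X_{k:n}\ge_{st}Y_{k:n}$ if and only if $\beta\ge m_k(\alpha)$.
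\end{lemma}
\begin{proof}
Put $q(w)=g(w^{1/k})^k$. The function $wq'(w)/q(w)$ is decreasing with values in $[0,1]$. So $q(w)/w$ decreases, hence $q'$ decreases, and $q$ is concave. Also $\log g(e^u)$ is concave, which gives $\prod_{i\in I}g(z_i)\le q(\prod_{i\in I}z_i)$ for $|I|=k$. Averaging over $I$ and applying Jensen's inequality, we obtain
\[
m_k(g(z_1),\dots,g(z_n))\le g(m_k(z)).
\]
Sufficiency follows from Theorem~\ref{thm:bounds} and \eqref{eq:surv}, with $z=L(x)\alpha$; the cases $L(x)\in\{0,\infty\}$ are trivial.

For necessity, integrating \eqref{eq:der} along rays shows that $H_k(t)\sim f_k(0+)e_k(t)$ as $t\to0$. Letting $L(x)\downarrow0$ in the stochastic inequality gives $e_k(\alpha)\le\binom nk\beta^k$.
\end{proof}

\subsection{The proportional hazard rate model}

Here $T(\alpha,F)=1-\Fbar^\alpha$. For $\gamma>1$ and $r=n-k+1$, define
\[
\Gamma_k(\alpha)=\sum_{j=r}^n(-1)^{j-r}\binom{j-1}{r-1}\sum_{|I|=j}\Bigl(\sum_{i\in I}\alpha_i^\gamma\Bigr)^{1/\gamma}.
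\]

\begin{proposition}\label{prop:PHR}
Let $1\le k\le n$.
\begin{enumerate}
\item For the Clayton survival copula with $-1/n\le\gamma<0$, we have $X_{k:n}\ge_{st}Y_{k:n}$ if and only if $\beta\ge m_k(\alpha)$.
\item For the Gumbel survival copula with $\gamma\ge2$, each of $X_{k:n}\ge_{st}Y_{k:n}$ and $X_{k:n}\ge_{hr}Y_{k:n}$ is equivalent to $\beta\ge\Gamma_k(\alpha)/\Gamma_k(\one)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $L=-\log\Fbar$. For assertion 1, apply Lemma~\ref{lem:model} with $g(y)=(e^{\gamma y}-1)/\gamma$. Indeed, $yg'(y)/g(y)=|\gamma|y/(e^{|\gamma|y}-1)$ decreases from $1$, and $f_k(0+)=\prod_{j=0}^{k-1}(1+j\gamma)>0$.

For assertion 2, put $\lambda_i=\alpha_i^\gamma$, so that $\PP(X_{k:n}>x)=\PP(Z_{k:n}(\lambda)>L(x)^\gamma)$. For $k=1$ this equals $\exp(-\Gamma_1(\alpha)L(x))$, and the claim is clear. In general, inclusion-exclusion gives
\[
1-H_k(t)=\sum_{j=r}^n(-1)^{j-r}\binom{j-1}{r-1}\sum_{|I|=j}\psi(t_I).
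\]
As $H_k(0)=0$, we get $x^{-1/\gamma}H_k(x\lambda)\to\Gamma_k(\alpha)$ when $x\downarrow0$. The limit is positive, because $H_k(x\lambda)\ge\PP(V>1/x)\prod_i(1-e^{-\lambda_i})$ and the stable tail $\PP(V>1/x)$ has order $x^{1/\gamma}$. Since $V\in\LL$, Corollary~\ref{cor:hr} applies with $c=\beta^\gamma$ and $\delta=1/\gamma$.
\end{proof}

\subsection{The proportional reversed hazard rate model}

Here $T(\alpha,F)=F^\alpha$, and $C_\psi$ is the copula of the distribution functions.

\begin{proposition}
Let $1\le k\le n$. For the Clayton copula with $-1/n\le\gamma<0$, we have $X_{n-k+1:n}\le_{st}Y_{n-k+1:n}$ if and only if $\beta\ge m_k(\alpha)$. For the Gumbel copula with $\gamma\ge2$, the same ordering holds if and only if $\beta\ge\Gamma_k(\alpha)/\Gamma_k(\one)$.
\end{proposition}
\begin{proof}
The vectors $-\mathbf X$ and $-\mathbf Y$ follow the proportional hazard rate model with survival copula $C_\psi$. Their $k$-th order statistics are $-X_{n-k+1:n}$ and $-Y_{n-k+1:n}$. Apply Proposition~\ref{prop:PHR}, whose proof does not use positivity of the lifetimes.
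\end{proof}

\subsection{The odds-Marshall-Olkin model}

Here $1-T(\alpha,F)=(1+\alpha L)^{-1}$, where $L=(F/\Fbar)^\theta$ and $\theta>0$ is fixed.

\begin{proposition}
Let $1\le k\le n$, and let the survival copula be Clayton with $-1/n\le\gamma\le1$, $\gamma\ne0$. Then $X_{k:n}\ge_{st}Y_{k:n}$ if and only if $\beta\ge m_k(\alpha)$. For $\gamma=1$, this is also equivalent to $X_{k:n}\ge_{hr}Y_{k:n}$.
\end{proposition}
\begin{proof}
Take $g(y)=((1+y)^\gamma-1)/\gamma$. With $z=\log(1+y)$,
\[
\frac{yg'(y)}{g(y)}=\frac{\gamma(1-e^{-z})}{1-e^{-\gamma z}}.
\]
This tends to $1$ as $z\downarrow0$. Its logarithmic derivative in $z$ is $(e^z-1)^{-1}-\gamma(e^{\gamma z}-1)^{-1}$, which is nonpositive because $u/(e^u-1)$ decreases on $\mathbb R$ and $\gamma\le1$. So Lemma~\ref{lem:model} applies.

If $\gamma=1$, then $g(y)=y$ and $\PP(X_{k:n}>x)=\PP(Z_{k:n}(\alpha)>L(x))$. For $k\ge2$, use Corollary~\ref{cor:hr} with $\delta=k$ and $A(\alpha)=k!\,e_k(\alpha)$. For $k=1$, the ratio of the survival functions is $(1+n\beta L)/(1+|\alpha|L)$, which is increasing exactly when $n\beta\ge|\alpha|$.
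\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amini-Seresht, E., Khaledi, B.-E. and Izadkhah, S. (2024). Stochastic comparison of parallel systems with heterogeneous dependent exponential components. \emph{Statist. Probab. Lett.} 215, 110242.

Anderson, T.~W. and Samuels, S.~M. (1967). Some inequalities among binomial and Poisson probabilities. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 1--12.

Arab, I., Hadjikyriakou, M. and Oliveira, P.~E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.

Bon, J.-L. and P\u{a}lt\u{a}nea, E. (2006). Comparison of order statistics in a random sequence to the same statistics with i.i.d. variables. \emph{ESAIM Probab. Stat.} 10, 1--10.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

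Fang, R., Li, C. and Li, X. (2016). Stochastic comparisons on sample extremes of dependent and heterogenous observations. \emph{Statistics} 50, 930--955.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

Ibragimov, I.~A. (1956). On the composition of unimodal distributions. \emph{Theory Probab. Appl.} 1, 255--260.

Lewis, T. and Thompson, J.~W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.} 18, 76--90.

Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{J. Multivariate Anal.} 133, 304--320.

Ma, C. (1997). A note on stochastic ordering of order statistics. \emph{J. Appl. Probab.} 34, 785--789.

McNeil, A.~J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.

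Mesfioui, M., Kayid, M. and Izadkhah, S. (2017). Stochastic comparisons of order statistics from heterogeneous random variables with Archimedean copula. \emph{Metrika} 80, 749--766.

Navarro, J. and Spizzichino, F. (2010). Comparisons of series and parallel systems with components sharing the same copula. \emph{Appl. Stoch. Models Bus. Ind.} 26, 775--791.

Palaisti, M. (2026). Portfolio-size constraints on default correlation: exact coherence tests and sharp asymptotic bounds. arXiv:2611.18759.

P\u{a}lt\u{a}nea, E. (2011). Bounds for mixtures of order statistics from exponentials and applications. \emph{J. Multivariate Anal.} 102, 896--907.

Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, Academic Press, 89--113.

Rezapour, M. and Alamatsaz, M.~H. (2014). Stochastic comparison of lifetimes of two $(n-k+1)$-out-of-$n$ systems with heterogeneous dependent components. \emph{J. Multivariate Anal.} 130, 240--251.

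Shaked, M. (1980). On mixtures from exponential families. \emph{J. Roy. Statist. Soc. Ser. B} 42, 192--198.

Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.

Simon, T. (2011). Multiplicative strong unimodality for positive stable laws. \emph{Proc. Amer. Math. Soc.} 139, 2587--2595.

Torrado, N. (2026). Quantifying dependence effects on $k$-out-of-$n$ reliability relative to the independent benchmark. arXiv:2611.18348.

van Zwet, W.~R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

Xu, M. and Balakrishnan, N. (2012). On the sample ranges from heterogeneous exponential variables. \emph{J. Multivariate Anal.} 109, 1--9.

Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.

\endgroup
\end{document}
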